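\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{{\bf Newton Continuation beyond the Dikin Ellipsoid}\\
The Sharp Regularization Threshold for Growing Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton continuation minimizes a regularized empirical risk by enlarging the sample, lowering the regularization, and warm-starting each problem at the solution of the previous one. The original guarantees assume that the averaged loss is self-concordant with an absolute constant, which excludes logistic regression. The quadratic convergence region known for such losses calls for regularization of order $d/m$, where $m$ is the sample size and $d$ the effective dimension. We find a larger region and prove that order $\sqrt d/m$ suffices, apart from a logarithmic term. In unrestricted dimension, this lowers the requirement from $m^{-1/2}$ to $m^{-2/3}$. No uniform convergence bound is needed. We also show that both orders are optimal. For every geometric growth rate there are logistic regression problems on which, a constant factor below the threshold, the warm-started Newton iterates oscillate forever, although their Newton decrement is arbitrarily small.
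\end{abstract}

\section{Introduction}

Let $z_1,z_2,\dots$ be i.i.d.\ observations and let $\phi^z:\R^D\to\R$ be convex losses. Training a model commonly amounts to minimizing
\begin{align}\label{eq:erm}
f^n_\nu(x):=\frac1n\sum_{i=1}^n\phi^{z_i}(x)+\frac\nu2\|x\|^2 .
\end{align}
Daneshmand, Lucchi and Hofmann \cite{dyna} proposed to approach the final objective through a sequence of such problems, with $n$ growing, $\nu\propto1/n$, and one Newton step per problem. Their method, {\sc DynaNewton}, depends on a \emph{hand-over}: Newton's method for $f^n_\nu$ should converge quadratically when started at the minimizer of the preceding objective $f^m_\mu$. Their main result \cite[Theorem 4 and Corollary 5]{dyna} bounds the new gradient at the old minimizer, in order to keep the Newton decrement
\[
\lambda_f(x):=\big(\nabla f(x)^\top\nabla^2f(x)^{-1}\nabla f(x)\big)^{1/2}
\]
below an absolute constant while the sample grows geometrically.

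This leaves three issues. (i) The step from a small decrement to quadratic convergence uses self-concordance of the average \eqref{eq:erm} with an absolute constant. For logistic regression with features of norm at most $R$, that constant can be of order $R/\sqrt\nu$. Averaging $n$ self-concordant losses can also inflate it by $\sqrt n$. (ii) The argument goes through a uniform convergence bound, which hides the role of the dimension. (iii) The condition is only sufficient, so it does not tell us how much regularization a hand-over needs.

The first issue can be repaired with the Dikin ellipsoid $\lambda_f\le\sqrt\nu/(7R)$ of \cite{mbr}, which is a valid quadratic convergence region for the logistic loss. Sampling noise typically contributes $\sqrt{d/m}$ to the decrement, where $d$ is the effective dimension. This route therefore asks for $\mu\gtrsim R^2d/m$.

Our approach is to treat the sampling noise separately. It has large Hessian norm, but it changes each individual prediction very little. We show that Newton's method converges quadratically from such perturbations, even far outside the Dikin ellipsoid. This gives a hand-over theorem with $\sqrt d$ in place of $d$ (Theorem~\ref{thm:main}), and a guarantee for the whole path (Corollary~\ref{cor:path}). A matching counterexample (Theorem~\ref{thm:lower}) settles the third issue. For logistic regression with a population solution of norm $O(1/R)$, and for $D\ge\log^2m$, the worst-case threshold is
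\begin{align}\label{eq:threshold}
\mu\;\asymp\;\frac{R^2}{m}\,\min\big\{\sqrt D,\;m^{1/3}\big\}.
\end{align}
In particular, no dimension-independent constant makes the schedule $\nu\propto1/n$ safe. Table~\ref{tab} summarizes the comparison.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
 & Dikin ellipsoid \cite{mbr,mobr} & Theorem~\ref{thm:main} & Failure (Theorem~\ref{thm:lower})\\
\hline
dimension $D\le m^{2/3}$ & $\mu\gtrsim\min\{D/m,\,m^{-1/2}\}$ & $\mu\gtrsim\sqrt D/m$ & $\mu\le c\sqrt D/m$\\
unrestricted dimension & $\mu\gtrsim m^{-1/2}$ & $\mu\gtrsim m^{-2/3}$ & $\mu\le c\,m^{-2/3}$\\
\hline
\end{tabular}
\caption{\emph{Regularization for a hand-over in logistic regression.} The feature norm, the norm of the population solution, the growth rate and the confidence level are constants. Terms of order $(\log m)/m$ are omitted.}
\label{tab}
\end{table}

\section{Related work}

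\paragraph{Adaptive sample sizes}
The idea of matching optimization error and statistical error on a growing sample was used in \cite{small} for variance-reduced gradient methods. Its Newton versions are {\sc DynaNewton} \cite{dyna} and Ada Newton \cite{ada}. The latter doubles the sample at each step, assuming self-concordance and uniform convergence of both losses and gradients. Later work lowers the cost per step by truncating the Hessian \cite{eisen} or by quasi-Newton updates \cite{jin}. These analyses use convergence regions of constant radius in the local norm, so issue (i) concerns them as well.

\paragraph{Generalized self-concordance}
Bach \cite{bach} introduced the third-derivative condition that fits the logistic loss; see also \cite{sun}. The closest work to ours is that of Marteau-Ferey, Bach and Rudi \cite{mbr}, from whom we take the form of our assumption. They follow the regularization path inside Dikin ellipsoids, using the full sample at every stage, with $O((1+R\|x^*\|)\log(R^2/\nu))$ stages. Our condition on the decrease of the regularization is of the same type as theirs. The accompanying statistical theory \cite{mobr}, restated in \cite[Theorem 2]{mbr}, assumes $d/m\lesssim\mu/R^2$. Statistical guarantees with smaller samples are known under sub-Gaussian design assumptions \cite{ob}, which we do not make. Stability of the Hessian under uniformly small changes of the predictions underlies the linear rates of box-constrained and trust-region Newton methods \cite{cohen,karimireddy}.

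\paragraph{Expansions of M-estimators}
The observation that estimation noise spreads over many fitted values is classical in robust regression \cite{portnoy,mammen}. Lin et al.\ \cite{lin} expand well-conditioned Z-estimators to second order when $n\gg D^{3/2}$. Our lower bound exploits the second-order bias that appears in such expansions. The accuracy of Newton steps after deleting data has been studied in \cite{zou,rubinstein}. Locating a minimizer by strong convexity around a linearized solution, as in our Lemma~\ref{lem:local}, is also the approach of \cite{rubinstein}. To our knowledge, neither direction of \eqref{eq:threshold} has been established before.

\section{Adaptive Newton Method}

Throughout, $C$ denotes an absolute constant that may change between occurrences. We write $\|v\|_M^2=v^\top Mv$, and matrix norms are operator norms.

\subsection{Newton's Method}

All Newton steps have unit length: $x_{j+1}=x_j-\nabla^2f(x_j)^{-1}\nabla f(x_j)$. We assume that each $\phi^z$ is convex and $C^3$, and that for some set $\A_z$ of at most $K$ vectors,
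\begin{align}\label{eq:gsc}
\big|\nabla^3\phi^z(x)[h,v,v]\big|\le|h|_z\,\nabla^2\phi^z(x)[v,v]\quad\text{for all }x,h,v,
\qquad |h|_z:=\max_{a\in\A_z}|a^\top h| .
\end{align}
The logistic loss $\log(1+e^{-y a^\top x})$ satisfies this with $\A_z=\{a\}$ and $K=1$. The softmax loss with $k$ classes does so with $K\le k^2$.

Smooth self-concordant losses are also covered. Let $\phi^z(x)=\ell_z(A_zx)$ with $\ell_z$ self-concordant and $L$-smooth on $\R^k$. Then \eqref{eq:gsc} holds with the vectors $4\sqrt L A_z^\top w$, where $w$ ranges over a $\frac12$-net of the unit sphere, so that $K\le5^k$.

We first work deterministically. Let $f$ be the sum of a convex quadratic and an average $\frac1k\sum_{i\le k}\phi_i$ of losses that satisfy \eqref{eq:gsc} with seminorms $|\cdot|_i$. We call $f$ \emph{normalized} if $|h|_i\le\|h\|$ for all $i$ and $h$, and $\frac14I\preceq\nabla^2f(0)\preceq2I$. With $H_i:=\nabla^2\phi_i(0)$, define
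\begin{align*}
|u|_\infty:=\max_{i\le k}|u|_i,\qquad
Q(u):=\Big(\frac1k\sum_{i\le k}|u|_i^2\,\|u\|_{H_i}^2\Big)^{1/2}.
\end{align*}
We call $u$ \emph{$\varepsilon$-flat} for $f$ if $|u|_\infty\le\varepsilon$ and $Q(u)\le\varepsilon^2$. A flat vector may have a large norm.

Let $f$ be normalized and $|y|_\infty\le1$. Integrating \eqref{eq:gsc} gives $e^{-1}H_i\preceq\nabla^2\phi_i(y)\preceq eH_i$. Since the symmetric matrix $\nabla^3\phi_i(y)[v]$ then lies between $\pm e|v|_iH_i$, we have
$|\nabla^3\phi_i(y)[v,h,w]|\le e|v|_i\|h\|_{H_i}\|w\|_{H_i}$. By Cauchy--Schwarz and $\frac1k\sum_iH_i\preceq2I$,
\begin{align}\label{eq:basic}
\tfrac1{11}I\preceq\nabla^2f(y)\preceq6I,\qquad
\|\nabla^3f(y)[u,u]\|\le4Q(u),\qquad
\|\nabla^3f(y)[v,h]\|\le6|v|_\infty\|h\| .
\end{align}
The next lemma says that the usual ball of quadratic convergence may be translated by any flat vector.

\begin{lemma}\label{lem:newton}
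Let $f$ be normalized with a minimizer $x^*$ such that $|x^*|_\infty\le\frac12$, and let $\varepsilon\le1/242$. If $x_0=x^*+u+h$, where $u$ is $\varepsilon$-flat and $\|h\|\le\varepsilon$, then the Newton iterates satisfy
\[
\|x_j-x^*\|\le\tfrac1{121}(121\varepsilon)^{2^j}\qquad(j\ge1).
\]
\end{lemma}
\begin{proof}
Put $v=u+h$. Every $y$ on the segment from $x^*$ to $x_0$ has $|y|_\infty\le1$. Expanding and using \eqref{eq:basic} gives $\|\nabla^3f(y)[v,v]\|\le4\varepsilon^2+12\varepsilon^2+6\varepsilon^2=22\varepsilon^2$. By Taylor's formula for $\nabla f(x^*)=0$ around $x_0$,
\[
x_1-x^*=\nabla^2f(x_0)^{-1}\int_0^1(1-s)\,\nabla^3f(x_0-sv)[v,v]\,ds .
\]
Hence $\|x_1-x^*\|\le121\varepsilon^2$. Now repeat with $u=0$ and with $121\varepsilon^2$ in place of $\varepsilon$.
\end{proof}

Flat vectors also serve to locate the minimizer.

\begin{lemma}\label{lem:local}
Let $f$ be normalized and $\varepsilon\le1/50$. Suppose that $u$ is $\varepsilon$-flat and $\|\nabla f(0)+\nabla^2f(0)u\|\le\varepsilon+\varepsilon^2$. Then $f$ has a unique minimizer $x^*$, with $\|x^*-u\|\le22\varepsilon$ and $|x^*|_\infty\le\frac12$. Moreover,
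\begin{align*}
f(x)-f(x^*)\le\varepsilon^2&\;\Longrightarrow\;\|x-x^*\|\le5\varepsilon,\\
\|x-x^*\|\le\tfrac12&\;\Longrightarrow\;f(x)-f(x^*)\le3\|x-x^*\|^2 .
\end{align*}
\end{lemma}
\begin{proof}
Taylor's formula and \eqref{eq:basic} give $\|\nabla f(u)\|\le\varepsilon+\varepsilon^2+2Q(u)\le2\varepsilon$. The Hessian bounds in \eqref{eq:basic} hold on the ball of radius $\frac12$ around $u$. For a unit vector $w$ and $0\le s\le\frac12$, the derivative of $s\mapsto f(u+sw)$ is thus at least $s/11-2\varepsilon$. By convexity it is positive for all $s>22\varepsilon$. This locates $x^*$ and gives $|x^*|_\infty\le23\varepsilon\le\frac12$.

The Hessian bounds now also hold on the ball of radius $\frac12$ around $x^*$. They give the second implication and, with convexity, $f(x)-f(x^*)\ge\frac1{22}\min\{\|x-x^*\|,\frac12\}^2$. The first implication and uniqueness follow.
\end{proof}

\subsection{Continuation Method}

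We measure a hand-over by three population quantities. Assume that $\E\phi^z(x)$ is finite for all $x$, and let $\bar x=\bar x_\mu$ minimize $\E\phi^z(x)+\frac\mu2\|x\|^2$. Set
\[
\xi_z:=\nabla\phi^z(\bar x)+\mu\bar x,\qquad H_z:=\nabla^2\phi^z(\bar x),\qquad
G:=\E\,\xi_z\xi_z^\top,\qquad H:=\E H_z+\mu I ,
\]
so that $\E\xi_z=0$. We call $\kappa,\rho,d\ge1$ \emph{valid at $\mu$} if, almost surely,
\begin{gather}
\max_{a\in\A_z}\|a\|^2_{H^{-1}}\le\kappa,\qquad\|\xi_z\|^2_{H^{-1}}\le\kappa,\qquad H_z\preceq\kappa H,\label{eq:kappa}\\
G\preceq\rho H,\qquad\tr(H^{-1}G)\le d,\qquad\tr(H^{-1}\E H_z)\le d.\label{eq:rho}
\end{gather}
Thus $\kappa$ is a local condition number, $\rho$ compares noise with curvature, and $d$ is an effective dimension.

We call the loss \emph{$R$-bounded} if $\|a\|\le R$ on $\A_z$, $\|\nabla\phi^z\|\le R$ and $\tr\nabla^2\phi^z\le R^2$. The logistic loss with features of norm at most $R$ is an example.

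\begin{lemma}\label{lem:param}
For an $R$-bounded loss and any valid $\rho$, one may take
\[
\kappa=1+4R^2/\mu,\qquad d=\max\big\{1,\min\{\rho D,R^2/\mu\}\big\}.
\]
For logistic regression, $\rho=e^{R\|\bar x_\mu\|}$ is valid under every data distribution. If the labels follow a logistic model with parameter $x^\circ$, then $\rho=\max\{2,R^2\|x^\circ\|^2\}$ is valid and $\|\bar x_\mu\|\le\|x^\circ\|$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:param}. \end{proof}

\subsection{Increasing Sample Size and Reducing Regularization}

Fix $m\le n$ and $\mu/2\le\nu\le\mu$, and let $\kappa,\rho,d$ be valid at $\mu$. We substitute $x=\bar x+(\kappa H)^{-1/2}y$ and multiply all losses and objectives by $\kappa$. Newton's method and condition \eqref{eq:gsc} are invariant under this change. Let $f$ and $f_+$ be the transforms of $f^m_\mu$ and $f^n_\nu$, and put
\[
\xi_i:=\sqrt\kappa H^{-1/2}\xi_{z_i},\qquad H_i:=H^{-1/2}H_{z_i}H^{-1/2},\qquad\bar H:=\E H_i .
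\]
In the new coordinates, \eqref{eq:kappa} and \eqref{eq:rho} give
\begin{equation}\label{eq:white}
\begin{gathered}
|h|_i\le\|h\|,\qquad\|\xi_i\|\le\kappa,\qquad\E\,\xi_i\xi_i^\top\preceq\rho\kappa I,\qquad\E\|\xi_i\|^2\le\kappa d,\\
0\preceq H_i\preceq\kappa I,\qquad\bar H\preceq I,\qquad\tr\bar H\le d .
\end{gathered}
\end{equation}
With $\bar\xi_k:=\frac1k\sum_{i\le k}\xi_i$ and $\Delta_k:=\frac1k\sum_{i\le k}H_i-\bar H$, we have
\begin{align}\label{eq:derivs}
\nabla f(0)=\bar\xi_m,\quad\nabla^2f(0)=I+\Delta_m,\qquad
\nabla f_+(0)=\bar\xi_n-b,\quad\nabla^2f_+(0)=J+\Delta_n .
\end{align}
Here $b:=\sqrt\kappa(\mu-\nu)H^{-1/2}\bar x$, and $J:=I-(\mu-\nu)H^{-1}$ satisfies $\frac12I\preceq J\preceq I$.

The noise $\bar\xi_m$ can have norm of order $\sqrt{\kappa d/m}$. The following lemma shows that it is flat as soon as $\kappa\sqrt d/m$ is small, apart from logarithms. Flatness is measured on the same observations that produce the noise.

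\begin{lemma}\label{lem:flat}
Let $0<\delta\le e^{-2}$ and $k\in\{m,n\}$, and suppose that
\[
\omega:=\frac\kappa m\Big(\sqrt{\rho d\log(K/\delta)}+\rho\log(nKd/\delta)\Big)\le1 .
\]
Let $M,M_1,\dots,M_n$ be deterministic matrices with $\|M\|\le2$, $\|M_j\|\le2/m$ and $\sum_j\|M_j\|^2\le4/m$. Put $u=\sum_jM_j\xi_j$. With probability at least $1-C\delta$,
\[
\|\Delta_k\|\le C\sqrt\omega,\qquad|u|_\infty\le C\sqrt\omega,\qquad Q(u)\le C\omega,\qquad\|\Delta_kM\bar\xi_k\|\le C\omega,
\]
where $|\cdot|_\infty$ and $Q$ refer to the first $k$ observations.
\end{lemma}
\begin{proof} See Appendix~\ref{app:flat}. \end{proof}

We state the main result in the original coordinates.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Assume \eqref{eq:gsc}. Let $m\le n$, $\mu/2\le\nu\le\mu$, $0<\varepsilon\le1/12000$ and $0<\delta\le e^{-2}$. Let $\kappa,\rho,d$ be valid at $\mu$, and suppose that
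\begin{align}
m&\ge\frac{C\kappa}{\varepsilon^2}\Big(\sqrt{\rho d\log(K/\delta)}+\rho\log(nKd/\delta)\Big),\label{eq:cond1}\\
\varepsilon&\ge\sqrt\kappa\,(\mu-\nu)\,\|\bar x_\mu\|_{H^{-1}} .\label{eq:cond2}
\end{align}
Then, with probability at least $1-\delta$, the following holds simultaneously for all $x_0$ with $f^m_\mu(x_0)-\min f^m_\mu\le\varepsilon^2/\kappa$. The Newton iterates for $f^n_\nu$ started at $x_0$ satisfy
\[
f^n_\nu(x_j)-\min f^n_\nu\le\frac{(6000\,\varepsilon)^{2^{j+1}}}{\kappa}\qquad(j\ge1).
\]
\end{theorem}
\begin{proof}
We work with $f$ and $f_+$. Put $u=-\bar\xi_m$ and $u_+=-J^{-1}\bar\xi_n$. Both have the form required in Lemma~\ref{lem:flat}, and so does $u-u_+$. Indeed, its coefficients are $J^{-1}/n-I/m$ for $j\le m$, of norm at most $1/m$, and $J^{-1}/n$ for $j>m$. Their squared norms sum to at most $1/m+4(n-m)/n^2\le2/m$.

Apply Lemma~\ref{lem:flat} to these three vectors, with $\delta$ divided by an absolute constant. This changes $\omega$ by at most an absolute factor. By \eqref{eq:cond1}, all of the following hold with probability at least $1-\delta$:
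\begin{itemize}
\item $\|\Delta_m\|,\|\Delta_n\|\le\frac14$, so that $f$ and $f_+$ are normalized;
\item $u$ is $\varepsilon$-flat for $f$, and $u_+$ and $u-u_+$ are $\varepsilon$-flat for $f_+$;
\item $\|\Delta_mu\|\le\varepsilon^2$ and $\|\Delta_nu_+\|\le\varepsilon^2$.
\end{itemize}
By \eqref{eq:derivs},
\[
\nabla f(0)+\nabla^2f(0)u=\Delta_mu,\qquad\nabla f_+(0)+\nabla^2f_+(0)u_+=\Delta_nu_+-b,
\]
and $\|b\|\le\varepsilon$ by \eqref{eq:cond2}. So Lemma~\ref{lem:local} applies to both objectives. Their minimizers obey $\|x^*-u\|\le22\varepsilon$, $\|x^*_+-u_+\|\le22\varepsilon$ and $|x^*_+|_\infty\le\frac12$. Every admissible starting point obeys $\|x_0-x^*\|\le5\varepsilon$. Hence
\[
x_0=x_+^*+(u-u_+)+h,\qquad\|h\|\le49\varepsilon .
\]
Lemma~\ref{lem:newton}, with $49\varepsilon\le1/242$ in place of $\varepsilon$, gives $\|x_j-x_+^*\|\le(6000\varepsilon)^{2^j}/121$. The last implication of Lemma~\ref{lem:local} turns this into a bound on $f_+(x_j)-\min f_+$. Dividing by $\kappa$ proves the claim.
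\end{proof}

To interpret the conditions, take an $R$-bounded loss with $\mu\le R^2$ and $n\le2m$, and regard $\rho,K,\varepsilon,\delta$ as constants. Put $\Lambda=m\mu/R^2$. By Lemma~\ref{lem:param}, $m/\kappa\ge\Lambda/5$ and $d\le\min\{\rho D,m/\Lambda\}$. Thus \eqref{eq:cond1} holds once
\begin{align}\label{eq:suff}
\Lambda\gtrsim\min\{\sqrt D,\,m^{1/3}\}+\log m .
\end{align}
Condition \eqref{eq:cond2} holds once $(1-\nu/\mu)R\|\bar x_\mu\|\le\varepsilon/\sqrt5$, which allows a geometric rate independent of the dimension. Doubling, with $n=2m$ and $\nu=\mu/2$, is allowed when $R\sqrt\mu\,\|\bar x_\mu\|_{H^{-1}}\le2\varepsilon/\sqrt5$.

The theorem also benefits from curvature in the data. If $\kappa=O(d)$, then \eqref{eq:cond1} asks for $m\gtrsim d^{3/2}$ observations, whereas $\kappa d$ is of order $d^2$.

\subsection{Path-Following Algorithm}

Theorem~\ref{thm:main} is uniform in the starting point, so it can be chained although successive stages share their data. Algorithm~\ref{alg} starts at the origin and needs neither a line search nor an initial exact solve. We have not optimized the absolute constants.

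\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE given $N$, $R$, $B$, $\Lambda$, set $\varepsilon=10^{-8}$ and $\theta=\varepsilon^2/(2+2B)$
\STATE $x_0\leftarrow0$, \ $m_0\leftarrow\lceil\varepsilon^2\Lambda\rceil$, \ $\mu_0\leftarrow\Lambda R^2/m_0$
\FOR{$t=1,2,\dots$ until $m_t=N$}
\STATE $m_t\leftarrow\min\{N,\lfloor(1+\theta)m_{t-1}\rfloor\}$, \ $\mu_t\leftarrow\Lambda R^2/m_t$
\STATE $x_t\leftarrow$ one Newton step for $f_t:=f^{m_t}_{\mu_t}$ from $x_{t-1}$
\ENDFOR
\end{algorithmic}
\caption{The continuation scheme of \cite{dyna} with an explicit schedule.}
\label{alg}
\end{algorithm}

\begin{corollary}\label{cor:path}
Let the loss be $R$-bounded, $N\ge3$, $\Lambda\le N$ and $0<\delta\le e^{-2}$. Suppose that $\rho$ and $d$ are valid, and $R\|\bar x_\mu\|\le B$, for all $\mu\ge\Lambda R^2/N$. Put $p_*=\log\big(K(1+B)(\log N)/\delta\big)$ and assume that
\[
\Lambda\ge C\Big(\sqrt{\rho d\,p_*}+\rho\log(NKd/\delta)+B\Big).
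\]
Then Algorithm~\ref{alg} takes $T\le C(1+B)\log N$ Newton steps and makes at most $C(1+B)$ passes over the data. With probability at least $1-\delta$, its output satisfies $f_T(x_T)-\min f_T\le\Lambda/N$, and $j$ further Newton steps reduce this gap to at most $2^{-2^j}\Lambda/N$.
\end{corollary}
\begin{proof} See Appendix~\ref{app:path}. \end{proof}

One may always take $d=\min\{\rho D,N/\Lambda\}$. The first term in the condition on $\Lambda$ can therefore be replaced by $\min\{\rho\sqrt{Dp_*},(\rho Np_*)^{1/3}\}$.

\section{Lower Bound}

We now show that the hand-over itself fails below the threshold \eqref{eq:suff}. This happens for every geometric rate, on problems whose population solution does not depend on $\mu$.

\begin{theorem}\label{thm:lower}
For each $\theta\in(0,1]$ there are $c>0$ and a sequence $\zeta_q\to0$ with the following property. For all positive integers $q$, $m\ge3q^3$ and $n\in[(1+\theta)m,2m]$, there is a logistic regression problem in dimension $q^2+1$ with $R=\sqrt2$, such that $\bar x_\mu=0$ and $\rho=1$ is valid for every $\mu>0$.

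With probability at least $1-\zeta_q$, for all $0<\mu\le cq/m$ and $0<\nu\le cq/n$, the Newton iterates for $f^n_\nu$ started at $x_0=\argmin f^m_\mu$ do not converge. More precisely, their first coordinates $t_j$ and their decrements satisfy
\[
(-1)^jt_j\ge1\qquad\text{and}\qquad\lambda_{f^n_\nu}(x_j)\le\zeta_q\qquad\text{for all }j\ge0 .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

\paragraph{Sharpness}
Given large $D$ and $m$, choose $q=\lfloor\min\{\sqrt{D-1},(m/3)^{1/3}\}\rfloor$ and pad the features with zeros. Condition \eqref{eq:cond2} holds trivially, and the hand-over fails whenever $\nu\le\mu\le cq/(2m)$. Together with \eqref{eq:suff}, this proves \eqref{eq:threshold}. The example has $d\le q^2+1$, so the exponent of $d$ in \eqref{eq:cond1} cannot be lowered. It also passes every test $\lambda_f\le\eta$ with constant $\eta$, such as the one in the data-adaptive algorithm of \cite{dyna}.

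\paragraph{Mechanism}
The construction has $q^2$ noise features, each observed about $q$ times. Fitting them exerts a systematic pull of order $q$ on one further coordinate. This pull stays the same when the sample grows. It is opposed by rare observations whose total pull is bounded and proportional to the sample size. With $m$ samples the first pull wins, and the minimizer lies where the losses of the rare observations are almost linear. With $n$ samples the second pull wins. Newton's method then overshoots from one almost linear side to the other.

\section{Conclusion}

A Newton hand-over requires regularization proportional to the square root of the effective dimension, divided by the sample size. This amount suffices without self-concordance of the averaged loss and without uniform convergence, and it is necessary in the worst case for logistic regression.

The lower bound concerns unit Newton steps at a fixed geometric rate. It does not rule out damped steps, or better behavior on special distributions, including those for which the average is self-concordant with an absolute constant. We do not know whether the dependence on $\rho$, $K$ and $B$ is optimal. A computable test for the larger convergence region would also be useful, since it would give a data-adaptive schedule.

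\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:param}}\label{app:param}

Since $\xi_z=\nabla\phi^z(\bar x)-\E\nabla\phi^z(\bar x)$, we have $\|\xi_z\|\le2R$ and $G\preceq\E\,\nabla\phi^z(\bar x)\nabla\phi^z(\bar x)^\top$. Together with $H\succeq\mu I$, this gives \eqref{eq:kappa} and bounds both traces in \eqref{eq:rho} by $R^2/\mu$. They are also at most $\rho D$, because $G\preceq\rho H$ and $\E H_z\preceq H$.

For $\ell(v)=\log(1+e^{-v})$ one has $\ell'(v)^2=e^{-v}\ell''(v)$. Hence $G\preceq e^{R\|\bar x\|}\E H_z$.

In the well-specified case, let $\pi$ and $\pi^\circ$ be the probabilities that $\bar x$ and $x^\circ$ assign to the label $+1$ given $a$. Put $h_1=\sqrt\pi-\sqrt{\pi^\circ}$ and $h_2=\sqrt{1-\pi}-\sqrt{1-\pi^\circ}$. Then $\pi^\circ\le2\pi+2h_1^2$ and $1-\pi^\circ\le2(1-\pi)+2h_2^2$. Also $h_1^2+h_2^2\le\mathrm{KL}(\pi^\circ\|\pi)$. Therefore
\[
\E\big[\ell'(ya^\top\bar x)^2\,\big|\,a\big]=\pi^\circ(1-\pi)^2+(1-\pi^\circ)\pi^2\le2\pi(1-\pi)+2\,\mathrm{KL}(\pi^\circ\|\pi).
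\]
Optimality of $\bar x$ gives
\[
0\le\E\,\mathrm{KL}(\pi^\circ\|\pi)=\E\phi^z(\bar x)-\E\phi^z(x^\circ)\le\tfrac\mu2\big(\|x^\circ\|^2-\|\bar x\|^2\big).
\]
Thus $\|\bar x\|\le\|x^\circ\|$ and $G\preceq2\,\E H_z+\mu R^2\|x^\circ\|^2I$. \qed

\subsection{Proof of Lemma~\ref{lem:flat}}\label{app:flat}

We use three standard inequalities.

\begin{itemize}
\item[(T1)] Let $X_j$ be independent centered random vectors with $\|X_j\|\le U$, and let $\Sigma=\sum_j\E X_jX_j^\top$. For $s\ge2$,
\[
\Big(\E\Big\|\sum_jX_j\Big\|^s\Big)^{1/s}\le C\Big(\sqrt{\tr\Sigma}+\sqrt{s\|\Sigma\|}+sU\Big).
\]
This is the moment form of Talagrand's inequality \cite{bousquet}, applied to linear forms of unit norm. By Markov's inequality, the norm exceeds $e$ times this bound with probability at most $e^{-s}$.

\item[(T2)] \cite[Theorem 7.7.1]{tropp} Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le U$ and $\sum_i\E X_i^2\preceq V$. For $s\ge\|V\|^{1/2}+U/3$,
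\[
\P\Big(\Big\|\sum_iX_i\Big\|\ge s\Big)\le\frac{8\tr V}{\|V\|}\exp\Big(-\frac{s^2}{2\|V\|+2Us/3}\Big).
\]

\item[(T3)] \cite[Theorem 1]{dlp} Let $(z'_j)$ be an independent copy of $(z_j)$, and let $\psi$ be a vector-valued function. For all $s>0$,
\[
\P\Big(\Big\|\sum_{i\ne j}\psi(z_i,z_j)\Big\|\ge s\Big)\le C\,\P\Big(C\Big\|\sum_{i\ne j}\psi(z_i,z'_j)\Big\|\ge s\Big).
\]
\end{itemize}

Put $\tau=\kappa/m$, $p=\log(K/\delta)$ and $L=\log(nKd/\delta)$. Then $2\le p\le L$ and $\rho\tau L\le\omega\le1$. Call an event \emph{likely} if it has probability at least $1-C\delta$. We will intersect only a bounded number of likely events.

\paragraph{Step 1: the Hessian.}
By \eqref{eq:white}, the matrices $X_i=(H_i-\bar H)/k$ satisfy $\|X_i\|\le\tau$ and $\sum_i\E X_i^2\preceq\tau\bar H$. Take $V=\tau(\bar H+e_1e_1^\top)$, so that $\tau\le\|V\|\le2\tau$ and $\tr V\le2\tau d$. With $s=3\sqrt{\tau L}\le3$, the bound in (T2) is at most $16de^{-L}\le16\delta$. So it is likely that
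\begin{align}\label{eq:hess}
\|\Delta_k\|\le3\sqrt\omega\qquad\text{and}\qquad\frac1k\sum_{i\le k}H_i\preceq4I .
\end{align}

\paragraph{Step 2: the norm of $u$ and the predictions.}
The summands $M_j\xi_j$ have norm at most $2\tau$. The matrix $\Sigma=\E uu^\top$ satisfies $\tr\Sigma\le4\tau d$ and $\|\Sigma\|\le4\rho\tau$. By (T1) with $s=p$, and since $\tau p\le1$, it is likely that
\begin{align}\label{eq:unorm}
\|u\|^2\le C\tau(d+\rho p).
\end{align}

Write $\|\cdot\|_{s,i}$ for the $L^s$ norm conditional on $z_i$. Given $z_i$, the set $\A_{z_i}$ and the summand $M_i\xi_i$ are fixed, while the other summands remain independent and centered. Each transformed vector $a\in\A_{z_i}$ has norm at most one. For $2\le s\le2L$, (T1) thus gives
\[
\|a^\top u\|_{s,i}\le2\tau+C(\sqrt{\rho\tau s}+\tau s)\le C\sqrt{\rho\tau s}.
\]
Taking the maximum over $\A_{z_i}$ costs a factor $K^{1/s}$, which is at most $e$ for $s\ge p$. So for an absolute constant $C_1$, the variable $Y_i:=|u|_i$ satisfies
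\begin{align}\label{eq:Y}
\|Y_i\|_{s,i}\le C_1\sqrt{\rho\tau s}\qquad(p\le s\le2L).
\end{align}
Take $s=L$, and use Markov's inequality and a union bound over $i\le n$. It is likely that $|u|_\infty\le eC_1\sqrt{\rho\tau L}\le C\sqrt\omega$.

\paragraph{Step 3: the quantity $Q(u)$.}
Let $W_i=\|u\|_{H_i}^2$. Apply (T1) with $s=4$ to the vectors $H_i^{1/2}M_j\xi_j$, $j\ne i$, conditionally on $z_i$. These vectors, and the one with $j=i$, have norm at most $2\tau\sqrt{\tr H_i}$. Hence
\[
\|W_i\|_{2,i}\le C\big(\tr(H_i\Sigma)+\tau^2\tr H_i\big),
\qquad
\E\|W_i\|_{2,i}\le C(\tr\Sigma+\tau^2d)\le C\tau d .
\]
Set $r=eC_1\sqrt{2\rho\tau p}$. By \eqref{eq:Y} with $s=2p$ and the conditional Cauchy--Schwarz inequality,
\[
\E\big[(Y_i/r)^pW_i\big]\le e^{-p}\,\E\|W_i\|_{2,i}\le C\delta\tau d .
\]
By Markov's inequality, it is likely that $\frac1k\sum_i(Y_i/r)^pW_i\le\tau d$. Since $y^2\le1+y^p$ for $y\ge0$, we obtain from \eqref{eq:hess} and \eqref{eq:unorm} that
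\[
Q(u)^2\le r^2\Big(\frac1k\sum_iW_i+\frac1k\sum_i(Y_i/r)^pW_i\Big)\le C\rho\tau^2p\,(d+\rho p)\le C\omega^2 .
\]

\paragraph{Step 4: the product of Hessian and gradient noise.}
Put $\eta_j=M\xi_j$, and let $\eta'_j$ be the same function of an independent copy $z_j'$. Then
\[
\Delta_kM\bar\xi_k=\frac1{k^2}\sum_{i,j\le k}(H_i-\bar H)\eta_j .
\]
We first bound the diagonal. The variables $\|\eta_i\|^2$ lie in $[0,4\kappa^2]$ and have mean at most $4\kappa d$. By (T1) in dimension one, it is likely that
\[
\frac1k\sum_i\|\eta_i\|^2\le C\kappa\big(d+\sqrt{d\tau p}+\tau p\big)\le C\kappa d .
\]
For every unit vector $w$, Cauchy--Schwarz and \eqref{eq:hess} then give
\[
\Big|\frac1k\sum_iw^\top H_i\eta_i\Big|
\le\Big(\frac1k\sum_i\|w\|^2_{H_i}\Big)^{1/2}\Big(\frac\kappa k\sum_i\|\eta_i\|^2\Big)^{1/2}\le C\kappa\sqrt d .
\]
Also $\|\bar H\frac1k\sum_i\eta_i\|\le C\sqrt{\kappa d}$. So it is likely that
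\begin{align}\label{eq:diag}
\Big\|\frac1{k^2}\sum_i(H_i-\bar H)\eta_i\Big\|\le C\tau\sqrt d\le C\omega .
\end{align}
The same argument applies with $\eta_i'$ in place of $\eta_i$.

Next consider the decoupled sum $\Delta_kv$, where $v=\frac1k\sum_j\eta'_j$. The bound \eqref{eq:unorm} applies to $v$. Given $v$, the vectors $(H_i-\bar H)v/k$ are independent and centered. They have norm at most $\tau\|v\|$ and total second moment at most $\tau\|v\|^2$. By (T1), it is likely that
\[
\|\Delta_kv\|\le C\sqrt{\tau p}\,\|v\|\le C\tau\sqrt{p(d+\rho p)}\le C\omega .
\]
Subtracting the diagonal, it is likely that $\|k^{-2}\sum_{i\ne j}(H_i-\bar H)\eta'_j\|\le C\omega$. By (T3), the same is true with $\eta_j$ in place of $\eta_j'$. Adding \eqref{eq:diag} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:path}}\label{app:path}

Here $\varepsilon$ is an absolute constant. For large $C$, the hypothesis on $\Lambda$ gives $\varepsilon^2\Lambda\ge2$ and $\theta m_0\ge2$. Hence $m_0<N$, and $m_t\ge(1+\theta/2)m_{t-1}$ at every stage except possibly the last. This yields $T\le\min\{N,C(1+B)\log N\}$ and $\sum_tm_t\le C(1+B)N$.

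Put $\kappa_t=1+4R^2/\mu_t$. Then $\mu_t/2\le\mu_{t+1}\le\mu_t$ and $\kappa_{t+1}\le2\kappa_t$. Since $\mu_t\le R^2/\varepsilon^2$, we have $\kappa_t\le2R^2/(\varepsilon^2\mu_t)$, and so $m_t/\kappa_t\ge\varepsilon^2\Lambda/2$. Thus \eqref{eq:cond1} holds at every stage, with $\delta/T$ in place of $\delta$. Condition \eqref{eq:cond2} holds because
\[
\sqrt{\kappa_t}\,(\mu_t-\mu_{t+1})\|\bar x_{\mu_t}\|_{H^{-1}}
\le\frac{\sqrt2R}{\varepsilon\sqrt{\mu_t}}\cdot\theta\mu_t\cdot\frac{\|\bar x_{\mu_t}\|}{\sqrt{\mu_t}}
\le\frac{\sqrt2\,\theta B}{\varepsilon}\le\varepsilon .
\]
With probability at least $1-\delta$, the conclusion of Theorem~\ref{thm:main} therefore holds at all stages.

On this event we show by induction that $f_t(x_t)-\min f_t\le\varepsilon^2/\kappa_t$. For $t=0$, strong convexity bounds the gap by $R^2/(2\mu_0)=m_0/(2\Lambda)\le\frac34\varepsilon^2$, while $\kappa_0\le1+6\varepsilon^2$. For the induction step, Theorem~\ref{thm:main} gives
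\[
f_{t+1}(x_{t+1})-\min f_{t+1}\le\frac{(6000\varepsilon)^4}{\kappa_t}\le\frac{2(6000\varepsilon)^4}{\kappa_{t+1}}\le\frac{\varepsilon^2}{\kappa_{t+1}} .
\]
At the last stage, the gap after $j\ge0$ further steps is at most $(6000\varepsilon)^{2^{j+2}}/\kappa_{T-1}$. Since $1/\kappa_{T-1}\le\Lambda/N$, both claims follow. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Set
\[
\alpha=\frac nm,\qquad\beta=\frac2{1+\alpha},\qquad\sigma=\frac{\alpha-1}{2(\alpha+1)},\qquad\sigma_0=\frac\theta6 .
\]
Then $\sigma_0\le\sigma\le\frac16$, $\beta/2=\frac12-\sigma$ and $\alpha\beta/2=\frac12+\sigma$. Fix $0<\gamma\le\sigma_0/4$, depending only on $\theta$, so small that
\begin{align}\label{eq:gamma}
2\gamma^2+2(1+8/\gamma)\,e^{-\sigma_0/(4\gamma)}\le\sigma_0/4 .
\end{align}
Put $c=\gamma^2$ and $s=\gamma/q$. The symbols $O$ and $o$ refer to $q\to\infty$. They may depend on $\theta$ and are uniform in everything else. It suffices to treat large $q$.

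\paragraph{Step 1: the distribution.}
Write $x=(t,w)\in\R\times\R^{q^2}$. Let the label $y$ be a uniform sign and let the feature vector be $yb$, where $b$ is independent of $y$ and distributed as follows.
\begin{center}
\begin{tabular}{cll}
\hline
type & value of $b$ & probability of each value\\
\hline
I & $(-s,\pm e_l)$, \ $1\le l\le q^2$ & $q/(2m)$\\
II & $(s,0)$ & $q^3/m$\\
III & $(\pm1,0)$ & $\beta\gamma q/(2m)$\\
\hline
\end{tabular}
\end{center}
These probabilities sum to at most $3q^3/m\le1$. With the remaining probability, $b=0$. The loss is $\ell(b^\top x)$, where
\[
\ell(v)=\log(1+e^{-v})=g(v)-v/2,\qquad g(v)=\log\big(2\cosh(v/2)\big).
\]
We have $\|b\|^2\le2$ and $\E b=0$. Hence $\bar x_\mu=0$ and $G=\frac14\E bb^\top=\E H_z$, so $\rho=1$ is valid.

We will use that $g'(v)=v/4+O(|v|^3)$ and $g''(v)=\frac14+O(v^2)$ near zero. For $v\ne0$, both $|g'(v)-\frac12\sign v|$ and $g''(v)$ are at most $e^{-|v|}$.

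\paragraph{Step 2: the counts.}
For $r\in\{1,\alpha\}$, consider the first $rm$ observations. Let $n_{\rm I},n_{\rm II},n_{\rm III}$ count the three types. Let $n_l$ be the number of type I observations with index $l$, and $S_l$ the sum of their signs. Let $S_{\rm III}$ be the sum of the signs of type III. With probability $1-o(1)$, for both values of $r$,
\begin{equation}\label{eq:counts}
\begin{gathered}
|n_l-rq|,\ |S_l|\le q^{0.55}\ \text{ for all }l,\qquad
|n_{\rm I}-rq^3|,\ |n_{\rm II}-rq^3|\le q^{1.75},\\
|n_{\rm III}-r\beta\gamma q|,\ |S_{\rm III}|\le q^{0.75},\qquad
\Big|\sum_lS_l^2-n_{\rm I}\Big|\le q^{2.5}.
\end{gathered}
\end{equation}
The bounds on $n_l$ and $S_l$ follow from Bernstein's inequality and a union bound. The others follow from Chebyshev's inequality. For the last one, let $\tilde b_i$ denote the last $q^2$ coordinates of $b_i$. Then $\sum_lS_l^2-n_{\rm I}=\sum_{i\ne i'}\tilde b_i^\top\tilde b_{i'}$ has mean zero and variance at most $2(rm)^2q^2(q/m)^2\le8q^4$.

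The rest of the proof is deterministic on the event \eqref{eq:counts}.

\paragraph{Step 3: reduction to one dimension.}
Define the box
\[
\mathcal B=\{(t,w):|t|\le4/\gamma,\ \|w\|_\infty\le q^{-0.4}\}.
\]
We treat two functions $\Psi$ together.
\begin{itemize}
\item[(a)] $\Psi=mf^m_\mu$. Here we set $r=1$, $\Gamma=m\mu$ and $\chi(t)=g'(t)$.
\item[(b)] $\Psi$ is the second-order Taylor polynomial of $nf^n_\nu$ at a point $(\hat t,\hat w)\in\mathcal B$. Its minimizer is the next Newton iterate. Here we set $r=\alpha$, $\Gamma=n\nu$ and $\chi(t)=g'(\hat t)+g''(\hat t)(t-\hat t)$.
\end{itemize}
In both cases $0<\Gamma\le\gamma^2q$ and $\Psi(x)=\sum_i\psi_i(b_i^\top x)+\frac\Gamma2\|x\|^2$, with smooth convex functions $\psi_i$. On $\mathcal B$, the margins $v=b_i^\top x$ of types I and II are $O(q^{-0.4})$. For these observations,
\[
\psi_i'(v)=\frac v4-\frac12+O(q^{-1.2}).
\]
Since $stS_l=O(q^{-0.45})$, we find on $\mathcal B$ that
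\[
\frac{\partial\Psi}{\partial w_l}=\Big(\frac{n_l}4+\Gamma\Big)w_l-\frac{S_l}2+O(q^{-0.2}).
\]
Fix $|t|\le4/\gamma$. The function $\Psi(t,\cdot)$ is separable. At $w_l=\pm q^{-0.4}$ the first term above has size at least $q^{0.6}/5$ and determines the sign. So the minimizer $w(t)$ of $\Psi(t,\cdot)$ satisfies $(t,w(t))\in\mathcal B$ and
\[
w_l(t)=\frac{2S_l}{n_l+4\Gamma}+O(q^{-1.2}).
\]
By \eqref{eq:counts} it follows that
\[
\sum_lS_lw_l(t)=2\vartheta q^2+o(q^2),\qquad\vartheta:=\frac1{1+4\Gamma/(rq)}\in[1-4\gamma^2,1].
\]
The profile $P(t)=\min_w\Psi(t,w)$ is strictly convex, and $P'(t)=\partial_t\Psi(t,w(t))$. For $|t|\le4/\gamma$, this derivative equals
\[
\Big(\frac{s^2(n_{\rm I}+n_{\rm II})}4+\Gamma\Big)t-\frac s4\sum_lS_lw_l(t)+\frac{s(n_{\rm I}-n_{\rm II})}2
+n_{\rm III}\,\chi(t)-\frac{S_{\rm III}}2+O(q^{0.8}).
\]
Inserting \eqref{eq:counts} gives
\begin{align}\label{eq:profile}
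\frac{P'(t)}{\gamma q}=A\gamma t-\frac\vartheta2+r\beta\chi(t)+o(1),\qquad
A:=\frac r2+\frac\Gamma{\gamma^2q}\in\Big[\frac12,2\Big].
\end{align}

\paragraph{Step 4: the oscillation.}
Let $\mathcal B_\pm=\{(t,w)\in\mathcal B:\sigma_0/4\le\pm\gamma t\le4\}$.

In case (a), we have $0\le\chi(t)\le\frac12$ for $t\ge0$. At $\gamma t=\sigma_0/4$, the right side of \eqref{eq:profile} is at most $\sigma_0/2-\sigma+2\gamma^2+o(1)<0$. At $\gamma t=4$ it is at least $\frac32+o(1)>0$. Hence $x_0\in\mathcal B_+$.

In case (b), let the expansion point lie in $\mathcal B_+\cup\mathcal B_-$. For $|t|\le4/\gamma$, we have $|\chi(t)-\frac12\sign\hat t|\le(1+8/\gamma)e^{-\sigma_0/(4\gamma)}$. By \eqref{eq:gamma} and \eqref{eq:profile}, for large $q$,
\[
\frac{P'(t)}{\gamma q}=
\begin{cases}
A\gamma t+\sigma+E(t)&\text{if }\hat t>0,\\
A\gamma t-1-\sigma+E(t)&\text{if }\hat t<0,
\end{cases}
\qquad|E(t)|\le\frac{\sigma_0}3 .
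\]
If $\hat t>0$, this is negative at $\gamma t=-4$ and at least $\sigma_0/6$ at $\gamma t=-\sigma_0/4$. If $\hat t<0$, it is negative at $\gamma t=\sigma_0/4$ and at least $2-\frac76-\frac1{18}>0$ at $\gamma t=4$.

So the Newton map sends $\mathcal B_+$ into $\mathcal B_-$ and $\mathcal B_-$ into $\mathcal B_+$. Consequently $(-1)^jt_j\ge\sigma_0/(4\gamma)\ge1$ for all $j\ge0$.

\paragraph{Step 5: the decrement.}
The decrement is the length of the Newton step in the Hessian norm. Since $x_j,x_{j+1}\in\mathcal B$ and $g''\le\frac14$,
\[
n\,\lambda_{f^n_\nu}(x_j)^2\le\frac14\sum_{i\le n}\big(b_i^\top(x_{j+1}-x_j)\big)^2+n\nu\|x_{j+1}-x_j\|^2=O(q^{2.2}).
\]
As $n\ge3q^3$, the decrement is $O(q^{-0.4})$, uniformly in $j$. \qed

\end{document}
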